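# The Price of an Unknown Noise Standard Deviation in the Detection of Signals with Unknown Distributions and Occurrences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $N$ independent $d$-dimensional observations in white Gaussian noise. Each contains, with probability at most one half, a signal of unknown distribution whose norm is at least $\rho$ times the noise standard deviation. When this standard deviation is known, the smallest probability of error that can be guaranteed is a known quantity $V(\rho)$. We study its counterpart $V_N(\rho)$, the minimax expected fraction of wrong decisions when the standard deviation is unknown. For fixed $d$ and known $\rho\to\infty$, we prove that $\log(V_N/V)\sim\rho^4/(32dN)$ if $\rho^2\ll N\le\rho^6/\log^8\rho$, whereas $\log(V_N/V)\sim\rho^2/(16N)$ if $N\ge\rho^6\log^4\rho$. The transition near $N=\rho^6$ occurs when the signals, although of unknown distribution, become a better guide to the threshold than the noise. We also obtain the exact error exponent when $N$ is proportional to $\rho^2$, and the error floor $2^{-N}$ when $N$ is fixed.

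**Index Terms**

Minimax detection, unknown noise level, minimum signal to noise ratio, censored moments, phase transition, spectrum sensing.

## I. INTRODUCTION

A radar or spectrum sensing receiver must decide which of $N$ cells contain a signal. Often the signal distributions and the noise standard deviation $\sigma$ are unknown, and no cell is certified to contain noise alone. Pastor and Socheleau [1], following [2], limit this ignorance by two hypotheses: each signal is present with probability at most $1/2$, and its norm is at least $\rho\sigma$.

For known $\sigma$, the detection problem was solved in [3]. Comparing each norm with a threshold $\sigma\xi(\rho)$ guarantees a probability of error $V(\rho)$, and no test guarantees less. The $d$-dimensional amplitude trimmed estimator (DATE) of [1] estimates $\sigma$ by a censored mean. It rests on a theorem in which $N$ tends to infinity before $\rho$ does. It is observed in [1, Sec. III-C] that the DATE also acts as a detector, because it approximates the threshold of [3].

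This suggests a question that we have not found in the literature. *What probability of error can the best detector guarantee when $\sigma$ must be learned from the same $N$ observations?*

Three lines of work come close.

- The minimax risk of support recovery with known noise level is studied in [4], [5]. In regression, adaptation to the noise level is achieved in [6], with recovery conditions optimal up to constants.
- Without a lower bound on the amplitudes, and with a fixed proportion of signals, $\sigma$ can only be estimated at rate $1/\log N$ [7], [8]. The effect of an unknown null distribution on false discovery control is characterized in [9].
- Constant false alarm rate detection quantifies the loss due to estimating $\sigma$ from reference cells assumed free of signal [10]. The forward tests of [11], [12] need no such cells, but their criterion is the probability of overcounting the signals.

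None of these results gives the factor by which an unknown $\sigma$ multiplies $V(\rho)$. We determine the logarithm of this factor to first order as $\rho\to\infty$, for sample sizes outside a window of polylogarithmic width around $\rho^6$. Below the window, the noise-only observations determine the price. Above it, the price is smaller by a factor $\rho^2/(2d)$ and no longer depends on the dimension.

Section II states the results. Section III constructs the detectors, and Section IV concludes. The appendices prove the theorems.

## II. THEORETICAL RESULTS

### A. Preliminary material

The dimension $d$ is fixed. We observe $Y_n=\varepsilon_n\Lambda_n+X_n$ for $n=1,\dots,N$. All the variables $\varepsilon_n\in\{0,1\}$, $\Lambda_n\in\mathbb R^d$ and $X_n\sim\mathcal N(0,\sigma^2I_d)$ are independent. Their distribution is *admissible* if $\sigma>0$ and, for every $n$,
$$p_n=P[\varepsilon_n=1]\le 1/2,\qquad \mu_n=\|\Lambda_n\|/\sigma\ge\rho\ \text{ almost surely}.$$
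As in [1], $p_n$ and the law of $\Lambda_n$ may vary with $n$. We write $R_n=\|Y_n\|$, and $R_{(1)}\le\dots\le R_{(N)}$ for the sorted amplitudes.

A detector is a measurable map $D$ from the observations to $\{0,1\}^N$. It may depend on $\rho$. We study
$$V_N(\rho)=\inf_D\ \sup\ \frac1N\sum_{n=1}^NP[D_n\ne\varepsilon_n],$$
where the supremum is over all admissible distributions.

Let $Z\sim\mathcal N(0,I_d)$, let $\mathbf e$ be the first basis vector, and let $\Theta$ be uniform on the unit sphere. Put
$$A(t)=P[\|Z\|>t],\quad B_\mu(t)=P[\|\mu\mathbf e+Z\|\le t],\quad B=B_\rho,\quad \mathcal E=(A+B)/2 .$$
The function $B_\mu(t)$ is nonincreasing in $\mu$. Projection on $\mathbf e$ gives
$$B_\mu(t)\le e^{-(\rho-t)_+^2/2}\qquad(\mu\ge\rho).\tag{1}$$
The densities $a=-A'$ and $b=B'$ satisfy
$$a(t)\propto t^{d-1}e^{-t^2/2},\qquad b(t)=a(t)e^{-\rho^2/2}\Psi(\rho t),\qquad \Psi(z)=\mathbb Ee^{z\Theta_1}={}_0F_1(d/2;z^2/4).$$
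They cross exactly once, at the threshold $\xi=\xi(\rho)$ of [1]. We set $V=V(\rho)=\mathcal E(\xi)$.

We call *least favorable* the law in which $p_n=1/2$ and $\Lambda_n$ is distributed as $\rho\sigma\Theta$. By [3, Theorem VII-1], the test $R_n>\sigma\xi$ errs with probability at most $V$ under every admissible law, and no test does better under the least favorable law. The *price* of an unknown $\sigma$ is therefore
$$\Pi_N(\rho)=\log\big(V_N(\rho)/V(\rho)\big).$$

Finally, the root mean square of $\nu$ independent standard Gaussian variables has density
$$c_\nu u^{-1}e^{-\nu I(u)},\qquad I(u)=\tfrac12(u^2-1)-\log u,\qquad c_\nu\sim\sqrt{\nu/\pi}.\tag{2}$$

### B. Two limit theorems

**Theorem 1:** Let $d$ be fixed, $\rho\to\infty$ and $N=N(\rho)$.

(i) If $N/\rho^2\to\infty$ and $N\le\rho^6/\log^8\rho$, then
$$\Pi_N(\rho)\sim\frac{\rho^4}{32\,d\,N}.$$

(ii) If $N\ge\rho^6\log^4\rho$, then
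$$\Pi_N(\rho)\sim\frac{\rho^2}{16\,N}.$$

(iii) $V_N(\rho)/V(\rho)\to1$ if and only if $N/\rho^4\to\infty$.

*Proof:* See Appendices A and B.

Statement (ii) places no upper limit on $N$, so it covers the order of limits used in [1]. In particular, for every sufficiently large fixed $\rho$, the difference $V_N-V$ is of exact order $1/N$.

The following heuristic, which the proofs do not use, explains the transition. A relative error $x$ on $\sigma$ multiplies the probability of error by about $\cosh(\rho^2x/4)$. A Gaussian estimate with relative variance $s^2$ thus has price $\rho^4s^2/32$. The $N/2$ noise-only observations give $s^2=1/(dN)$, whereas $N/2$ signals on the sphere of radius $\rho\sigma$ give $s^2=2/(\rho^2N)$. These values yield the two formulas.

The detector does not know that the signals lie on this sphere. By placing a fraction of about $\rho/\sqrt N$ of them farther out, an adversary can mask a relative change $1/\sqrt N$ in the radius. Those signals are easier to detect, so masking lowers the probability of error by a relative amount of about $\rho/\sqrt N$. It pays only if $\rho/\sqrt N\ll\rho^4/N$, that is, if $N\ll\rho^6$.

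Smaller samples require two more functions. For $x>0$, let $y>1$ solve $y-1+\log y=x$, and put
$$G(x)=\frac12\log\frac{y-1+\log y}{1-1/y+\log y}.\tag{3}$$
Let $J(\alpha)=\log2+\alpha\log\alpha+(1-\alpha)\log(1-\alpha)$ for $\alpha\le1/2$, and $J(\alpha)=0$ otherwise.

**Theorem 2:** Let $d$ be fixed.

(i) For all $N$ and $\rho$, $V_N(\rho)\ge2^{-N}$. For fixed $N$, $V_N(\rho)\to2^{-N}$ as $\rho\to\infty$.

(ii) If $N\to\infty$ and $\rho^2/N\to\gamma\in(0,\infty]$, then $-N^{-1}\log V_N(\rho)\to E(\gamma)$, where $E(\infty)=\log 2$ and, for finite $\gamma$,
$$E(\gamma)=\inf_{0<\alpha<1}\Big\{J(\alpha)+\alpha d\,G\Big(\frac{\gamma}{\alpha d}\Big)\Big\}.$$

*Proof:* See Appendix C.

Here $\alpha$ is the realized proportion of noise-only observations. The expansion $G(x)=x/8-x^2/64+O(x^3)$, used at $\alpha=1/2$, reproduces the constant in Theorem 1(i).

## III. THE DETECTORS

We fix $\eta\in(0,1/10)$ and let it tend to zero at the end of each proof. The positive constants $c$ and $C$ depend only on $d$ and $\eta$ and may change from line to line. The constant in $O(\eta)$ is absolute. Inequalities hold for $\rho$ large enough, uniformly over admissible distributions.

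### A. Preliminary results

**Lemma 1:** Let $\rho\to\infty$ and $a_0=a(\xi)=b(\xi)$.

(i) $\xi\sim\rho/2$, $\ A(\xi)\sim B(\xi)\sim V\sim a_0/\xi$, and $\log V\sim-\rho^2/8$.

(ii) The function $b-a$ increases on $[(1-\eta)\xi,(1+\eta)\xi]$. For $|x|\le\eta$,
$$\cosh\big((1-2\eta)\xi^2x\big)\le\mathcal E(\xi(1+x))/V\le\cosh\big((1+2\eta)\xi^2x\big).$$

(iii) There are $\theta_0,\theta_1\sim\rho^2/4$ such that, for all $x\ge-1$,
$$A(\xi(1+x))\le A(\xi)e^{-\theta_0x},\qquad B(\xi(1+x))\le B(\xi)e^{\theta_1x}.$$

(iv) $B(\xi)-A(\xi)\ge cV/\rho^2$.

(v) If $\mu\ge\rho$ and $t\le\rho-1$, then $B(t)-B_\mu(t)\ge\frac12B(t)\min(\mu-\rho,1)$.

*Proof of statements (i) and (ii):* The derivative of $\log\Psi$ increases to $1$. Since $\log\Psi(\rho\xi)=\rho^2/2$, we get $\xi\sim\rho/2$ and $\log a_0\sim-\rho^2/8$. Differentiating $\log a$ and $\log b$ gives
$$-a'(t)/a(t),\ \ b'(t)/b(t)\ \in[k_-,k_+]\quad\text{for }|t-\xi|\le\eta\xi,\qquad k_\pm=(1\pm2\eta)\xi.\tag{4}$$
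Both $A((1+\eta)\xi)$ and, by (1), $B((1-\eta)\xi)$ are $o(a_0/\xi)$. Integrating (4) proves (i), since $\eta$ is arbitrary.

By (4), $b-a$ is increasing, and $\mathcal E'(\xi+v)$ lies between $a_0\sinh(k_-v)$ and $a_0\sinh(k_+v)$. Integration gives (ii), because $a_0/k_+\le V\le a_0/k_-$.

*Proof of statement (iii):* Marginals of log-concave functions are log-concave [13]. Applied to $a(r)\mathbb 1(r>t)$ and to the Gaussian density restricted to the cone $\{(y,t):\|y\|\le t\}$, this shows that $A$ and $B$ are log-concave. Bound their logarithms by the tangents at $\xi$ and use (i).

*Proof of statement (iv):* Since $(\log\Psi)'\le1$, for $0\le v\le\xi/2$ we have
$$\log\frac{b(\xi-v)}{a(\xi+v)}\ge\Big(2\xi-\rho-\frac{3(d-1)}{\xi}\Big)v .$$
Moreover $\rho(2\xi-\rho)=-2\log\big(e^{-\rho\xi}\Psi(\rho\xi)\big)$. This tends to $2\log2$ if $d=1$ and to infinity otherwise. The right-hand side above is therefore at least $v/\rho$, and
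$$B(\xi)-A(\xi)\ge\frac1\rho\int_0^{\xi/2}v\,a(\xi+v)\,dv-A(3\xi/2)\ge cV/\rho^2 .$$

*Proof of statement (v):* On the ball of radius $t$, the density of $\mu\mathbf e+Z$ is at most $e^{-(\mu-\rho)}$ times that of $\rho\mathbf e+Z$. ∎

Our first estimate is the censored moment ratio of [1], with orders $(r,s)=(2,0)$. Let $S_1,S_2$ be disjoint sets of at least $\lfloor\eta N\rfloor$ indices each. Define $t_1<t_2$ by $A(t_1)=7/8$ and $A(t_2)=1/4$. Let $R^*$ be the lower quartile of the amplitudes indexed by $S_1$, and set
$$\tau=\frac{\rho R^*}{2t_2},\qquad \hat\sigma^2=\frac{\sum_{k\in S_2}R_k^2\,\mathbb 1(R_k\le\tau)}{d\sum_{k\in S_2}\mathbb 1(R_k\le\tau)} .\tag{5}$$
If the denominator vanishes, take $\hat\sigma=R^*$.

**Lemma 2:** For $N$ and $\rho$ large enough:

(i) $P[|\hat\sigma/\sigma-1|>x]\le4e^{-cNx^2}$ for $\rho^{-4}\le x\le1/4$.

(ii) For a constant $c_0\in(0,1/16]$, the observations retained in (5) are exactly the noise-only observations of $S_2$, except with probability at most $2e^{-cN}+Ne^{-c_0\rho^2}$.

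*Proof:* Take $\sigma=1$. We have $P[R_k\le t_1]\le1/8$ and $P[R_k\le t_2]\ge3/8$. By Hoeffding's inequality, $R^*\in[t_1,t_2]$ except with probability $2e^{-cN}$. Condition on such a value, so that $c\rho\le\tau\le\rho/2$.

A noise amplitude then exceeds $\tau$ with probability at most $\omega=e^{-c_0\rho^2}$, for a suitable $c_0\le1/16$. By (1), a signal is retained with probability at most $e^{-\rho^2/8}$. This proves (ii).

For (i), put $y=(1\pm x)^2$, $\theta=(1-1/y)/2$ and $U_k=\theta(R_k^2-dy)\mathbb 1(R_k\le\tau)$. The event $\pm(\hat\sigma-1)>x$ implies $\sum_{S_2}U_k\ge0$. Given $\varepsilon_k=0$,
$$\mathbb Ee^{U_k}\le y^{d/2}e^{-d(y-1)/2}+\omega\le1-cx^2+\omega .$$
Given $\varepsilon_k=1$, the bound $U_k\le\rho^2/16$ yields $\mathbb Ee^{U_k}\le1+\omega$. Since $p_k\le1/2$ and $\omega=o(x^2)$, we obtain $\mathbb Ee^{U_k}\le1-cx^2/4$. Markov's inequality concludes. ∎

### B. The censored detector and its correction

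The correction uses a clipped score, as in [14], centered on the signals. Let $\chi(z)=\max(-L,\min(z,L))$, where $P[|Z_1|<L]=1-\eta/2$. Put
$$\psi(r)=\big(\chi(r-\rho)-\chi_0\big)\mathbb 1(r>\rho/2),\qquad g_\mu(u)=\mathbb E\,\psi(\|\mu\mathbf e+Z\|/u),$$
where $\chi_0$ is chosen so that $g_\rho(1)=0$. Set $\bar g=(g_0+g_\rho)/2$ and $H=\rho^{-3}/\log\rho$.

**Input:** the observations, $\rho$ and $\eta$.

**Output:** the decisions $D_1,\dots,D_N$.

**Computation of $D_n$:**

1) **[Split]:** Among the indices other than $n$, take a set $S_1$ of size $\lfloor\eta N\rfloor$. Without correction, $S_2$ contains all the remaining ones. With correction, $S_2$ has size $\lfloor\eta N\rfloor$ and $S_3$ contains the rest.

2) **[Censoring]:** Compute $\hat\sigma$ by (5).

3) **[Correction, if used]:** Put $s=(1+H)\hat\sigma$ and $\bar\psi=|S_3|^{-1}\sum_{k\in S_3}\psi(R_k/s)$. Let $\hat u$ minimize $|\bar g(u)-\bar\psi|$ over $[1,1+2H]$, and set $\tilde\sigma=s/\hat u$.

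4) **[Decision]:** Set $D_n=\mathbb 1(R_n>\xi\hat\sigma)$ without correction, and $D_n=\mathbb 1(R_n>\xi\tilde\sigma)$ with correction.

Up to a factor $1+O(\eta)$, the uncorrected detector attains the price in Theorem 1(i) and the corrected one attains the price in Theorem 1(ii).

**Remark 1:** The estimate $\tilde\sigma$ is calibrated at the least favorable law and is generally biased elsewhere. By Lemma 1(iv) and (v), every departure that creates bias also makes detection easier. Limiting the correction to a relative size $H=o(\rho^{-3})$ makes this gain exceed the loss. The limit is harmless when $\hat\sigma$ is itself accurate to within $H$, which is where $N\gg\rho^6$ is needed.

**Remark 2:** The DATE always retains at least $n_{\min}=N/2-\sqrt{N/(4(1-Q))}$ observations, where $Q<1$ is a fixed parameter. If $N_0$ observations are noise alone, it misses at least $(n_{\min}-N_0)_+$ signals. Taking $p_n=1/2$ and using the central limit theorem, its worst-case error rate is at least $c_Q/\sqrt N$ for large $N$, whatever $\rho$. The constant $c_Q$ is very small for $Q=0.95$. Nevertheless, the DATE cannot approach $V(\rho)$ when $N$ grows polynomially in $\rho$.

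## IV. CONCLUSION AND PERSPECTIVES

At high minimum signal to noise ratio, the guarantee of [3] survives an unknown noise level exactly when $N\gg\rho^4$. For $N\gg\rho^2$, censored second moments give the optimal price until $N$ is close to $\rho^6$. Beyond that size, the optimal price is attained by also measuring the signals.

Between $\rho^6/\log^8\rho$ and $\rho^6\log^4\rho$, our proofs only show that the price lies asymptotically between the two expressions of Theorem 1. The shape of the transition remains open, as do exact constants at fixed $\rho$ and the case of growing dimension.

## APPENDIX A
## UPPER BOUNDS IN THEOREM 1

The detectors are scale invariant, so we take $\sigma=1$. The threshold used for $D_n$ is independent of $(\varepsilon_n,Y_n)$. Since $N/\rho^2\to\infty$, Lemma 1(i) gives $e^{-cN}=o(V/N)$.

### A. Without correction

We prove the upper bound of statement (i) for $\rho^2\ll N\le\rho^7$. Let $m$ be the number of noise-only observations in $S_2$, and let $\sigma^\circ$ be the root mean square of their $\nu=md$ coordinates. Since $\log u\le u-1\le(u^2-1)/2$, we have, given $m$ and for $0<\theta<\nu$,
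$$\mathbb Ee^{\theta(\sigma^\circ-1)}\le e^{-\theta/2}\Big(1-\frac\theta\nu\Big)^{-\nu/2},\qquad
\mathbb Ee^{-\theta(\sigma^\circ-1)}\le\Big(\frac\nu2\Big)^{\theta/2}\frac{\Gamma((\nu-\theta)/2)}{\Gamma(\nu/2)} .$$
If $\theta\to\infty$ and $\theta/\nu\to0$, the logarithms of both bounds are equivalent to $\theta^2/(4\nu)$. For the second, integrate $(\log\Gamma)'(z)=\log z+O(1/z)$.

Let $\Omega_0=\{|\hat\sigma-1|\le c_0,\ m\ge(1-2\eta)N/2\}$. By Lemma 2(i) and Hoeffding's inequality, $P[\Omega_0^c]\le Ce^{-cN}$. For $\theta\sim\rho^2/4$, Lemma 2(ii) gives
$$\mathbb E\big[e^{\pm\theta(\hat\sigma-1)};\Omega_0\big]\le\exp\Big((1+O(\eta))\frac{\rho^4}{32dN}\Big)+e^{c_0\theta}\big(2e^{-cN}+Ne^{-c_0\rho^2}\big).$$
The last term is $o(1/N)$.

Given $\hat\sigma$, the probability that $D_n$ errs is at most $(1-p_n)A(\xi\hat\sigma)+p_nB(\xi\hat\sigma)$. By Lemma 1(iv), $(1-p_n)A(\xi)+p_nB(\xi)\le V$. Lemma 1(iii) then gives
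$$P[D_n\ne\varepsilon_n]\le V\exp\Big((1+O(\eta))\frac{\rho^4}{32dN}\Big).\tag{6}$$

### B. With correction

Let $N\ge\rho^6\log^4\rho$, so that $NH^2/\log N\to\infty$. We measure departures from the least favorable law by
$$q_k=\tfrac12-p_k,\qquad \ell_k=p_k\,\mathbb E\min(\mu_k-\rho,1),$$
and write $q,\ell$ for their averages over all $N$ indices.

*Step 1: the score.* For $\rho\ge2L$, with $R=\|\mu\mathbf e+Z\|$,
$$g_\mu(u)=\mathbb E\chi(R/u-\rho)-\chi_0+(L+\chi_0)B_\mu(u\rho/2),$$
$$g_\mu'(u)=-u^{-2}\,\mathbb E\big[R\,\mathbb 1(|R/u-\rho|<L)\big]+\tfrac\rho2(L+\chi_0)B_\mu'(u\rho/2).$$
For $\mu=\rho$, the variable $R/u-\rho$ converges in law to $\mathcal N(0,1)$, uniformly in $u\in[1,1+2H]$. Hence $\chi_0\to0$, and the following hold uniformly on this interval.

(a) $g_\rho'=-(1-\eta/2+o(1))\rho$ and $|g_0|+|g_0'|\le Ce^{-c\rho^2}$. Thus $-\bar g'\ge(1-\eta)\rho/2$ and $0\le-g_\rho\le C\rho H$.

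(b) For $\mu\ge\rho$, we have $g_\mu\ge g_\rho-Ce^{-c\rho^2}$, by (1) and because $R$ increases stochastically with $\mu$.

(c) For $\mu\ge\rho$, we have $|g_\mu-g_\rho|\le C\min(\mu-\rho,1)$ and $\mathbb E\psi(R/u)^2\le1+o(1)+C\min(\mu-\rho,1)$. Indeed, $\psi$ is bounded and the total variation distance between $\mu\mathbf e+Z$ and $\rho\mathbf e+Z$ is at most $\min(\mu-\rho,1)$. For $\mu=0$, the second moment is $o(1)$.

*Step 2: the estimate.* Let $\Omega_1=\{|\hat\sigma-1|\le H/2\}$. In Steps 2 and 3 we condition on the observations in $S_1\cup S_2$ and assume $\Omega_1$, so that $s\in[1,1+2H]$.

Write $\bar\psi-\bar g(s)=W+\beta$, where $W$ is centered and
$$\beta=\frac1{|S_3|}\sum_{k\in S_3}\Big(q_k(g_0-g_\rho)(s)+p_k\,\mathbb E(g_{\mu_k}-g_\rho)(s)\Big).$$
By (a)–(c),
$$\beta\ge-Ce^{-c\rho^2},\qquad|\beta|\le C(\rho Hq+\ell),\qquad\mathbb EW^2\le\frac{1/2+O(\eta)+C\ell}{N}.$$

Put $\Delta=\tilde\sigma-1=(s-\hat u)/\hat u$. By the definition of $\hat u$, the number $\bar g(\hat u)-\bar g(s)$ lies between $0$ and $W+\beta$. By (a), $\Delta$ is zero or has the sign of $W+\beta$, and
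$$|\Delta|\le\min\Big\{2H,\frac{2|W+\beta|}{(1-\eta)\rho}\Big\}\le\frac{2|W|}{(1-\eta)\rho}+C\sqrt{H|\beta|/\rho}\,.$$
Use $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$ and $\rho^3H\to0$ to obtain
$$\rho^4\,\mathbb E\Delta^2\le(1+O(\eta))\frac{2\rho^2}N+o(1)\Big(\frac q{\rho^2}+\ell\Big).\tag{7}$$
The negative part of $\Delta$ satisfies
$$\mathbb E\Delta^-\le C\big(N^{-1/2}+e^{-c\rho^2}\big)/\rho=o(\rho^{-4}).\tag{8}$$

*Step 3: the error on $\Omega_1$.* Given the threshold $t=\xi(1+\Delta)$, the probability that $D_n$ errs equals
$$\mathcal E(t)-q_n\big(B(t)-A(t)\big)-p_n\,\mathbb E\big(B(t)-B_{\mu_n}(t)\big).$$
Since $\rho^2|\Delta|\le2\rho^2H\to0$, Lemma 1(ii) bounds the first term by $V\big(1+(1+O(\eta))\rho^4\Delta^2/32\big)$.

By (4), $a+b\le C\rho V$ between $\xi$ and $t$. Hence $B(t)\ge V/2$ and, by Lemma 1(iv),
$$B(t)-A(t)\ge cV/\rho^2-C\rho^2V\Delta^- .$$
With Lemma 1(v), (7) and (8), the conditional probability of error is at most
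$$V\Big[1+(1+O(\eta))\frac{\rho^2}{16N}+o(1)\Big(\frac q{\rho^2}+\ell\Big)-c\Big(\frac{q_n}{\rho^2}+\ell_n\Big)\Big].$$
Integrate over $\Omega_1$, whose probability is at least $1/2$, and average over $n$. The last term then absorbs the preceding one.

*Step 4: the error outside $\Omega_1$.* Let $x=|\hat\sigma-1|$. The event $x>1/4$ has probability $o(V/N)$. If $x\le1/4$, then $|\tilde\sigma-1|\le x+2H$, and Lemma 1(iii) bounds the conditional error by $CVe^{\rho^2x}$. Summing over the ranges $jH/2<x\le(j+1)H/2$ with Lemma 2(i) gives at most
$$CV\sum_{j\ge1}e^{j\rho^2H-cNH^2j^2}=o(V/N).$$
Therefore $V_N\le V\big(1+(1+O(\eta))\rho^2/(16N)\big)$. ∎

## APPENDIX B
## LOWER BOUNDS IN THEOREM 1

### A. Reduction to estimation and statement (ii)

**Lemma 3:** Give $\sigma$ a prior on $[1,1+\eta]$. Given $\sigma$, let $(\varepsilon,Y)$ follow the least favorable law, and let $T$ be independent side information. There is an estimate $\check\sigma$, depending only on the posterior of $\sigma$ given $T$, such that every decision based on $(Y,T)$ errs with probability at least
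$$V\,\mathbb E\cosh\big(\theta\log(\check\sigma/\sigma)\big),\qquad\theta=(1-3\eta)\xi^2 .$$

*Proof:* The Bayes rule follows the sign of $\mathbb E[\sigma^{-1}(b-a)(r/\sigma)\mid T]$ at $r=\|Y\|$. This function is negative for $r<\xi$ and positive for $r>(1+\eta)\xi$. It increases in between, by Lemma 1(ii). The rule is therefore a threshold test at $\xi\check\sigma$, with $\check\sigma\in[1,1+\eta]$, and its error is $\mathbb E\,\mathcal E(\xi\check\sigma/\sigma)$. Apply Lemma 1(ii) and $|\log(\check\sigma/\sigma)|\le(1+\eta)|\check\sigma/\sigma-1|$. ∎

Let all the observations follow the least favorable law. Give $\log\sigma$ a fixed smooth density on $[0,\log(1+\eta)]$ that vanishes at the endpoints and has finite Fisher information. To decide on $\varepsilon_n$, reveal $Y_k$, $\varepsilon_k$ and the direction of $\Lambda_k$ for all $k\ne n$. Each such triple carries Fisher information $2d+\rho^2/2$ on $\log\sigma$.

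The van Trees inequality [15] bounds the Bayes mean square error below by the inverse of the total information of data and prior. This total is at most $N(2d+\rho^2/2)+C$. Lemma 3 and $\cosh x\ge1+x^2/2$ give, for every $N\ge1$,
$$V_N\ge V\Big(1+(1-O(\eta))\frac{\rho^2}{16N}\Big).\tag{9}$$
Together with Appendix A, this proves statement (ii).

### B. A reference sample of pure noise

Assume $N/\rho^2\to\infty$, and put $\delta=\rho^2/N+N^{-1/2}$.

**Lemma 4:** Let $w\to0$ with $w/\delta\to\infty$. In Lemma 3, let $\log\sigma$ be uniform on $[0,w]$. Let $T$ consist of $\nu=d\lceil(1+\eta)N/2\rceil$ independent $\mathcal N(0,\sigma^2)$ variables, and of independent variables whose law does not involve $\sigma$. Then every decision errs with probability at least
$$V\exp\Big((1-O(\eta))\frac{\rho^4}{32dN}\Big).$$

*Proof:* The posterior depends only on the logarithm $t=\log\sigma+U$ of the root mean square of the $\nu$ variables. By (2), $U$ has density $c_\nu e^{-\nu I(e^u)}$.

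Put $z=\sqrt{w\delta}$ and $s^2=e^{-2z}/(2\nu)$. On $[-z,z]$ we have $I(e^u)\le u^2e^{2z}$. There, the density of $U$ is at least $1-o(1)$ times the $\mathcal N(0,s^2)$ density $\phi_s$.

Restrict the nonnegative integrand $\cosh-1$ to $t\in[z,w-z]$ and $|U|\le z$. Since $z/w\to0$,
$$\mathbb E\cosh\big(\theta\log(\check\sigma/\sigma)\big)-1\ge(1-o(1))\inf_v\int_{-z}^z\big(\cosh(v+\theta u)-1\big)\phi_s(u)\,du .$$
By symmetry, the infimum is attained at $v=0$.

Let $y=\theta s$. The integral over the whole line equals $e^{y^2/2}-1$. Since $z/s\gg1+y$, the part outside $[-z,z]$ is a vanishing fraction of it. For $y\le1$, this follows from $\cosh(yZ_1)-1\le y^2\cosh Z_1$. For $y>1$, it follows from
$$\mathbb E\big[\cosh(yZ_1);|Z_1|>z/s\big]=e^{y^2/2}P[|Z_1+y|>z/s].$$
Finally, $1+\lambda(e^x-1)\ge e^{\lambda x}$ for $\lambda\in[0,1]$, and $y^2/2=(1+O(\eta))\rho^4/(32dN)$. ∎

### C. Masking the radius

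The next lemma makes the signals almost uninformative about $\sigma$ while leaving nearly all of them on the least favorable sphere. It is a form of the classical moment matching method. The difficulty of locating the lower edge of a Gaussian mixture was quantified in [16]. Here the variance must be masked too, and the mass removed from the edge must be very small.

**Lemma 5:** Let $0<w\le\rho^{-5/4}$. For $\sigma\in[1,e^w]$, there are spherically symmetric signal laws carried by $\{\|\Lambda\|\ge\rho\sigma\}$, with mass at least $1-C\rho w\log^3\rho$ on $\{\|\Lambda\|=\rho\sigma\}$, such that the densities $f_\sigma$ of $\Lambda+\sigma Z$ satisfy
$$\int\inf_\sigma f_\sigma\ge1-\rho^{-9}.$$

*Proof:* Let $K=\lceil\log\rho\rceil$. Choose $r_0<\dots<r_K$ in $[\rho,\rho+1]$ maximizing $\prod_{i<j}(r_j-r_i)$. By maximality, $r_0=\rho$, and the Lagrange basis polynomials $l_j$ satisfy $|l_j|\le1$ on this interval. Markov's inequality for polynomials gives $|l_j^{(k)}|\le(2K^2)^k$ there.

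Let $\varphi_r$ be the density of $r\Theta+Z$. Differentiating a Gaussian density $j$ times along a unit vector multiplies it by a Hermite polynomial of mean square $j!$. Hence $\|\partial_r^j\varphi_r\|_1\le\sqrt{j!}$.

Split $\sigma Z$ into two independent Gaussian vectors with variances $\sigma^2-1$ and $1$. The density of $\sigma r_i\Theta+\sigma Z$ is then $\mathbb E\varphi_{U_i}$, where
$$U_i=\big\|\sigma r_i\mathbf e+\sqrt{\sigma^2-1}\,Z\big\| .$$
The triangle and Jensen inequalities give
$$|U_i-r_i|\le C(\rho w+\sqrt w\,\|Z\|),\qquad0\le\mathbb EU_i-r_i\le C\rho w .$$

Define the matrix $\mathbf T_\sigma=(\mathbb E\,l_j(U_i))_{i,j}$. Its rows sum to one. Taylor expansion of $l_j$ at $r_i$ bounds every entry of $\mathbf T_\sigma-\mathbf I$ in absolute value by
$$CK^2\rho w+CK^4(\rho^2w^2+w)\le\zeta:=C'K^2\rho w .$$
Since $K\zeta\to0$, the Neumann series bounds every entry of $\mathbf T_\sigma^{-1}-\mathbf I$ by $2\zeta$.

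Put $u=2+\|Z\|/K$. Then $|U_i-r_j|\le u$ for all $i,j,\sigma$. The interpolation remainder formula gives, pointwise,
$$\Big|\varphi_{U_i}-\sum_jl_j(U_i)\varphi_{r_j}\Big|\le\frac{u^{K+1}}{(K+1)!}\Big(|\partial_r^{K+1}\varphi_\rho|+\int_{\rho-u}^{\rho+u}|\partial_r^{K+2}\varphi_r|\,dr\Big).$$
The expectation $h$ of the right-hand side depends on neither $i$ nor $\sigma$. Since $\mathbb Eu^{K+2}\le C2^K$, we have $\int h\le C^K/\sqrt{K!}\le\rho^{-9}$.

Take $\pi=(1-2K\zeta,2\zeta,\dots,2\zeta)$ and $\pi(\sigma)=\pi\mathbf T_\sigma^{-1}$. The entries of $\pi(\sigma)$ sum to one and differ from those of $\pi$ by at most $2\zeta$. So $\pi(\sigma)$ is a probability vector, with $\pi_0(\sigma)\ge1-2(K+1)\zeta$.

Let $\Lambda=\sigma r_i\Theta$ with probability $\pi_i(\sigma)$. Then $f_\sigma\ge\sum_j\pi_j\varphi_{r_j}-h$ for every $\sigma$. ∎

A cruder device is also useful. Let $\sigma$ range over a bounded set, and let $\Lambda$ be uniform on a cube of side $S$ lying outside all the balls of radius $\rho\sigma$. At points of the cube farther than $\sqrt S$ from its boundary, $f_\sigma\ge(1-o(1))S^{-d}$ as $S\to\infty$, uniformly in $\sigma$. Thus $\int\inf_\sigma f_\sigma\to1$. We call such signals *diffuse*.

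### D. Statements (i) and (iii)

Take all $p_k=1/2$ and the prior of Lemma 4. Suppose that the law of $\Lambda_n$ gives weight at least $\pi_*$ to the least favorable signal law. Suppose also that every other signal satisfies $\int\inf_\sigma f_\sigma\ge f_*$.

The joint law then dominates $\pi_*f_*^N$ times a simpler law. In this law, observation $n$ is least favorable, and every other signal-bearing observation has the density proportional to $\inf_\sigma f_\sigma$, which is free of $\sigma$. Except with probability $e^{-cN}$, at most $(1+\eta)N/2$ of the other observations are noise alone. Condition on which these are and apply Lemma 4:
$$P[D_n\ne\varepsilon_n]\ge\pi_*f_*^N(1-e^{-cN})\,V\exp\Big((1-O(\eta))\frac{\rho^4}{32dN}\Big).\tag{10}$$

If $N\le\rho^{7/2}$, take $w=\sqrt\delta$. Make observation $1$ least favorable and the other signals diffuse, with $f_*^N\ge1/2$. Then $V_N$ is at least $1/N$ times the right-hand side of (10), and $\log(2N)=o(\rho^4/N)$.

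If $\rho^{7/2}<N\le\rho^6/\log^8\rho$, take $w=\delta\sqrt{\log\rho}\le\rho^{-5/4}$ and give every signal the law of Lemma 5. Then (10) holds for every $n$, with
$$\frac{|\log\pi_*|}{\rho^4/N}\le C\Big(\frac1\rho+\frac{\sqrt N}{\rho^3}\Big)\log^{7/2}\rho\to0,\qquad\frac{N|\log f_*|}{\rho^4/N}\le\frac{CN^2}{\rho^{13}}\to0 .$$
In both cases $\Pi_N\ge(1-O(\eta))\rho^4/(32dN)$. With (6), this proves statement (i).

For (iii), first let $N/\rho^4\to\infty$. Then (6), statement (ii) and (9) give $V_N/V\to1$. Otherwise, extract a subsequence on which $N/\rho^4$ is bounded and $N/\rho^2$ either tends to infinity or is bounded. The price stays away from zero, by statement (i) in the first case and by (9) in the second. ∎

## APPENDIX C
## PROOF OF THEOREM 2

### A. Statement (i)

Fix a detector and $S>1$. Let $x_j$ be the expected fraction of observations that it flags under pure noise with $\sigma=S^j$.

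Now take $\sigma=S^j$, $p_n=1/2$, and signals $\mathcal N(0,(S^{2j+2}-S^{2j})I_d)$ conditioned on having norm at least $\rho S^j$. With probability $2^{-N}$ there is no signal. With probability $2^{-N}$ every observation contains one. In the latter case the data are within $o(1)$ in total variation of pure noise with standard deviation $S^{j+1}$, as $S\to\infty$.

The risk is therefore at least $2^{-N}(x_j+1-x_{j+1}-o(1))$. Averaging over $j=1,\dots,j_0$ gives $2^{-N}(1-1/j_0-o(1))$. Hence $V_N\ge2^{-N}$.

Conversely, flag the amplitudes exceeding $\sqrt\rho\,R_{(1)}$. Fix $N$, take $\sigma=1$, and suppose that at least one observation is noise alone. With probability tending to one uniformly, $R_{(1)}\ge\rho^{-1/8}$, all noise amplitudes are below $\rho^{1/8}$, and all other amplitudes exceed $\rho/2$. Every decision is then correct. The excluded event has probability at most $2^{-N}$.

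### B. The function $G$

With $x$, $y$ and $G=G(x)$ as in (3), put $\kappa=\kappa(x)=(e^{2G}-1)^{1/2}$, $u_0=e^{-G}$ and $u_1=\sqrt y\,e^{-G}$. Then
$$(1+\kappa^2)u_0^2=1,\qquad(1+\kappa^2)u_1^2=y,\qquad\kappa u_1=(y-1)/\sqrt x<\sqrt x .$$
Substitution shows that the two convex functions below are stationary at $u_0$ and $u_1$ respectively, and that
$$\min_{u>0}\big\{I(u)+\tfrac12\kappa^2u^2\big\}=\min_{u>0}\big\{I(u)+\tfrac12(\sqrt x-\kappa u)_+^2\big\}=G(x).\tag{11}$$

As $x\to\infty$, $G(x)\to\infty$ and $G(x)=O(\log x)$. Hence $E(\gamma)\le\log2$, and $E(\gamma)\to\log2$ as $\gamma\to\infty$. Since $V_N(\rho)$ is nonincreasing in $\rho$, the case $\gamma=\infty$ follows from statement (i) and the finite case. We now assume $\gamma<\infty$ and let constants depend on $\gamma$.

### C. Upper bound

We use a forward rule of the type in [1], [11], [12]. Put $\kappa_n=\kappa(\rho^2/(nd))$. Let $n^*$ be the smallest $n\in[\eta N,N-1]$ such that
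$$R_{(n+1)}^2>\kappa_n^2\sum_{i\le n}R_{(i)}^2,$$
with $n^*=N$ if there is none. Flag the $N-n^*$ largest amplitudes.

Take $\sigma=1$. Condition on the set of noise-only observations, and suppose that it has size $m\ge\eta N$. Put $\nu=md$ and $x=\rho^2/\nu$, and let $\sigma^\circ$ be the root mean square of their coordinates. Any error implies one of two events.

*First event: $n^*>m$.* The $m+1$ smallest amplitudes include a signal-bearing one, which is at most $\kappa_m\sqrt\nu\,\sigma^\circ$. By (1), (2) and (11), the probability is at most
$$N\,\mathbb Ee^{-\nu(\sqrt x-\kappa_m\sigma^\circ)_+^2/2}\le Nc_\nu e^{-(\nu-1)G(x)}\int_0^\infty u^{-1}e^{-I(u)}du=e^{-\nu G(x)+o(N)}.$$

*Second event: $n^*\le m$ and some noise-only observation is flagged.* For a small constant $t>0$, the probability that at least $\eta N/2$ amplitudes are below $t$ is at most $2^N(1-A(t))^{\eta N/2}\le2^{-N}$. Otherwise, every flagged amplitude exceeds $c\sqrt N$. For a large constant $K$, the probability that $K$ noise amplitudes do so is at most $(NA(c\sqrt N))^K\le2^{-N}$.

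In the remaining case, the flagged noise-only observations form a nonempty set $F$ with fewer than $K$ elements. Then $m-K\le n^*\le m$, and each $i\in F$ satisfies
$$R_i^2>(\kappa_m^2-o(1))\sum_{k\notin F,\ \varepsilon_k=0}R_k^2 .$$
For independent chi-square variables, Chernoff's bound gives
$$P[\chi_d^2>v\chi_{\nu'}^2]\le N^{d/2}\big(1+(1-1/N)v\big)^{-\nu'/2}.$$
Here $\nu'\ge\nu-Kd$ and $1+\kappa_m^2=e^{2G(x)}$. A union bound over the polynomially many pairs $(F,i)$ gives $e^{-\nu G(x)+o(N)}$.

These estimates are uniform in $m\ge\eta N$. The number of noise-only observations dominates a binomial $(N,1/2)$ variable, so it is at most $m$ with probability at most $e^{-NJ(m/N)}$. Summing over $m$,
$$V_N\le e^{-NJ(\eta)}+2^{1-N}+e^{-NE(\gamma)+o(N)}.$$
As $\eta\to0$, $J(\eta)\to\log2\ge E(\gamma)$, which proves the upper bound.

### D. Lower bound

Fix $\alpha\in(0,1)$, and put $m=\lfloor\alpha N\rfloor$, $\nu=md$ and $x=\rho^2/\nu$. Consider two admissible distributions, with $\sigma=1/u_0$ and $\sigma=1/u_1$. In both, take $p_1=1/2$ and $\Lambda_1=\rho\sigma\mathbf e$. For $k\ge2$, take $p_k=\min(1/2,1-\alpha)$ and diffuse signals with $f_*^N\ge1/2$.

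With probability $e^{-NJ(\alpha)+o(N)}$, exactly $m$ of the observations $2,\dots,N$ are noise alone. Given their indices, they are described by their root mean square $\sigma^\circ$ and a uniform direction whose law is free of $\sigma$.

Consider the set
$$|\sigma^\circ-1|\le1/N,\qquad\|Y_1-\kappa(x)\sqrt\nu\,\mathbf e\|\le1,$$
whose volume is at least $c/N$. By (2) and (11), the density of $(\sigma^\circ,Y_1)$ on this set is $e^{-\nu G(x)+o(N)}$, both under $(\sigma=1/u_0,\ \varepsilon_1=0)$ and under $(\sigma=1/u_1,\ \varepsilon_1=1)$.

Any decision on $\varepsilon_1$ is wrong in one of these two cases. The sum of its two probabilities of error is thus at least $e^{-NJ(\alpha)-\nu G(x)+o(N)}$. Dividing by $2N$ and optimizing over $\alpha$ completes the proof. ∎
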